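# The quantum Goldreich–Levin theorem by binary search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angrisani proved that the large Pauli coefficients of a unitary can be found with quantum statistical queries to its Choi state. We give a simpler proof with the same guarantees. Once the Pauli strings are ordered, every heavy string is one of a few evenly spaced quantiles of the Fourier mass, and binary search finds it. No search tree has to be grown, pruned or bounded.

We also simplify the applications to quantum Boolean functions of low degree or low total influence, and to quantum juntas. A single classical estimate replaces both the noncommutative Bohnenblust–Hille inequality and the quantum Friedgut theorem. Finally, we give direct proofs of Angrisani's results on constant-depth circuits and phase oracles.

## 1 Introduction

Many algorithms for learning a unitary begin by locating its large Pauli coefficients. Given copies of the Choi state this is easy, because a Bell measurement samples each Pauli string with probability equal to its squared coefficient. A learner restricted to *quantum statistical queries* (QSQs) [2] receives no samples, only expectation values with adversarial errors. The main theorem of Angrisani [1, Theorem 4.1], a QSQ version of the Goldreich–Levin theorem, shows that such a learner can still find the large coefficients. Its proof is a branch-and-bound search through the tree of prefixes of Pauli strings. We ask:

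> *Can a statistical query learner simply imitate the sampler?*

It can. One way to sample from a distribution is to invert its cumulative distribution function at a random point of $[0,1]$. A heavy string occupies a long interval, so a fixed grid of points cannot miss it. In the middle of that interval, the errors of the oracle have no effect.

**Our contributions.** We prove the main theorem in this way (Theorem 4.1). The earlier proof follows the ancestors of each heavy string through the tree and bounds the number of survivors at every level. Here the state of a search is one integer, the running time is the product of two loop lengths, and correctness is one observation about an interval.

The earlier proof is itself short, so the largest savings in length come in the other theorems of Ref. [1]. We recover them with their stated guarantees.

| Result | Ingredients in Ref. [1] | Ingredients here |
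|---|---|---|
| Goldreich–Levin (Theorem 4.1) | Pruned prefix tree, bound on its width | Binary search |
| Low degree (Theorem 4.2) | Two sign-recovery lemmas, noncommutative Bohnenblust–Hille [10] | Lemmas 4.1 and 4.2 |
| Low influence (Theorem 4.3) | The same two lemmas, quantum Friedgut [11] | Lemmas 4.1 and 4.2 |
| Juntas (Theorem 5.1) | Influence estimation, post-selection, tomography | Lemma 4.1 |
| Constant depth (Theorem 6.1) | Tomography, a theorem on marginals [17] | A net and a union bound |
| Phase oracles (Theorem 7.1) | Oracle simulation, statistical dimension, a variance bound from [19] | Four-wise independence |

Beyond elementary linear algebra and probability, we quote only the two classical inequalities stated in Section 2. The main theorem uses neither. We do not revisit the corollary of Ref. [1] on testing unitarity.

**Related work.** The prefix search goes back to Goldreich and Levin [3] and Kushilevitz and Mansour [4], and Montanaro and Osborne [5] adapted it to operators. It underlies the QSQ proofs that we know of [1, 2]. Later algorithms for low-degree and sparse unitaries [6, 7] use stronger access to the unitary.

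The ideas we combine are known in other settings.

- Finding a quantile by binary search with statistical queries is folklore (see Feldman [8, Lemma 3.3]). That quantiles reveal frequent items is familiar from data streams (see Yi and Zhang [9]). We have not seen these observations used for the Goldreich–Levin theorem.
- The largest coefficient already serves as a phase reference in Ref. [1], which also introduced the unitary $\widetilde A$ used below. See also Ref. [7].
- Lemma 4.2 applies Friedgut's argument [12] to the product states of Volberg and Zhang [10], rescaled. See Refs. [13, 15] for classical junta theorems for bounded functions. The use of Markov's inequality is due to Filmus, Hatami, Keller and Lifshitz [14].
- Section 6 is the parent Hamiltonian argument [16, 17] written out for Choi states. Section 7 follows the variance method [18, 19].

**Open questions.**

1. Our searches can run in parallel, in $2n+1$ rounds. How few rounds suffice for a deterministic learner with the same query count and tolerance?
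2. Can the dependence on $\varepsilon$ in Theorem 4.2 be made polynomial, with exponent independent of the degree? Compare [6, Question 4].

## 2 Preliminaries

**Pauli expansion.** Let $\mathcal P_n=\{I,X,Y,Z\}^{\otimes n}$. The weight $|P|$ of a string is the size of its support $\{i:P_i\ne I\}$. We write $\|A\|$ for the operator norm and $\|A\|_p=(2^{-n}\operatorname{Tr}|A|^p)^{1/p}$ for the *normalized* Schatten norms. For $A=\sum_P a_PP$ and $S\subseteq\mathcal P_n$, put

$$A_S=\sum_{P\in S}a_PP,\qquad \mu(S)=\|A_S\|_2^2=\sum_{P\in S}|a_P|^2 .$$

We call $\mu(S)$ the *mass* of $S$. If $A$ is unitary, then $\mu$ is a probability distribution. For a set of qubits $T\subseteq[n]$, let $\mathcal P_T$ be the set of strings supported in $T$, and abbreviate $A_T=A_{\mathcal P_T}$.

The *degree* of $A$ is the largest $|P|$ with $a_P\neq0$. With $d_iA=\sum_{P:P_i\ne I}a_PP$, the total influences are $\mathrm{Inf}^p(A)=\sum_i\|d_iA\|_p^p$. In particular, $\mathrm{Inf}^2(A)=\sum_P|P|\,|a_P|^2$. A *quantum Boolean function* is a Hermitian unitary.

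**Choi states and distance.** Let $|v(A)\rangle=2^{-n/2}\sum_x|x\rangle\otimes A|x\rangle$. The vectors $|v(P)\rangle$ are orthonormal, and $|v(A)\rangle=\sum_Pa_P|v(P)\rangle$. For unitary $A$ and nonzero $B$, the trace distance between the normalized Choi states is

$$D(A,B)=\sqrt{1-|\langle v(A)|v(B)\rangle|^2/\|B\|_2^2}=\min_{c\in\mathbb C}\|A-cB\|_2 .$$

Thus $D(A,B)\le\|B-\omega A\|_2$ for every phase $\omega$.

**Rounding to a unitary.** Suppose that $B$ acts only on the qubits in $T$. Take a polar decomposition $B=W|B|$ with $W$ a unitary acting on $T$. For Hermitian $B$ we take $W=\operatorname{sgn}B$, where $\operatorname{sgn}0=1$, so that $W$ is a quantum Boolean function.

Every unitary $V$ satisfies $\operatorname{Re}\operatorname{Tr}V^\dagger B\le\operatorname{Tr}|B|=\operatorname{Tr}W^\dagger B$. Hence $W$ is a nearest unitary to $B$ in the 2-norm, and the triangle inequality gives

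$$D(A,W)\le\|W-\omega A\|_2\le2\|B-\omega A\|_2. \tag{1}$$

**Two classical inequalities.** These are used only in Lemma 4.2.

- *Bonami's lemma* [20, Section 9.1]. A real multilinear polynomial $h$ of degree at most $d$ in independent uniform signs satisfies $\mathbb Eh^4\le9^d(\mathbb Eh^2)^2$.
- *Markov's polynomial inequality* (see [14, Proposition 3.1]). A real polynomial $p$ of degree at most $k$ with $|p|\le1$ on $[-1,1]$ satisfies $|p'(1)|\le k^2$.

## 3 Quantum statistical query learning

Given a Hermitian $O$ with $\|O\|\le1$ and a tolerance $\tau$, the oracle $\mathsf{QStat}_A$ may answer with any real number within $\tau$ of $\langle v(A)|O|v(A)\rangle$. As in Ref. [1], a query or an arithmetic operation counts as one step, and an $N\times N$ matrix can be diagonalized in $\mathrm{poly}(N)$ steps. The learner knows the parameters of the class. All our algorithms are deterministic, and $\varepsilon\in(0,1]$ throughout.

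Two kinds of query suffice for Sections 4 and 5.

**Masses.** The projector $\sum_{P\in S}|v(P)\rangle\langle v(P)|$ has expectation $\mu(S)$. So one query estimates $\mu(S)$ within $\tau$, as observed in Refs. [1, 2].

**Entries.** The operator $E=|v(Q)\rangle\langle v(P)|$ has expectation $a_P\overline{a_Q}$. Querying $(E+E^\dagger)/2$ and $(E-E^\dagger)/(2i)$ gives its real and imaginary parts, each within $\tau$. If $A$ is Hermitian, the entry is real and we omit the second query.

## 4 Quantum Boolean functions

### 4.1 Goldreich–Levin by binary search

Identify the Pauli strings with the integers $0,\dots,4^n-1$ by reading them in base four. Let $F(y)=\mu(\{0,\dots,y-1\})$, a nondecreasing function with values in $[0,1]$.

**Algorithm 1.** All queries have tolerance $\tau=\gamma^2/4$. For each multiple $t$ of $2\tau$ in $(0,1]$:

1. Set $x=0$. For $b=2n-1,\dots,0$, query $F(x+2^b)$, and add $2^b$ to $x$ if the answer is at most $t$.
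2. Query $\mu(\{x\})$, and put $x$ in $L$ if the answer is at least $2\tau$.

**Theorem 4.1 (Goldreich–Levin with QSQs).** *Let $A$ be an $n$-qubit unitary and let $\gamma\in(0,1]$. Algorithm 1 runs in time $O(n\gamma^{-2})$, queries $\mathsf{QStat}_A$ with tolerance $\gamma^2/4$, and returns a list $L$ of at most $2\gamma^{-2}$ strings such that*

1. *every $P$ with $|a_P|\ge\gamma$ belongs to $L$;*
2. *every $P\in L$ has $|a_P|\ge\gamma/2$.*

*Proof.* There are at most $2\gamma^{-2}$ values of $t$, and each costs $O(n)$ steps. Step 2 accepts every string of mass at least $4\tau=\gamma^2$, and none of mass below $\tau=\gamma^2/4$. It remains to show that Step 1 finds each string $z$ of mass at least $4\tau$.

The interval $[F(z)+\tau,\,F(z+1)-\tau)$ has length at least $2\tau$, so it contains one of the values $t$. For this $t$, any valid answer to the query $F(y)$ is at most $t$ if $y\le z$, and greater than $t$ if $y>z$. Step 1 is therefore an error-free binary search for $z$. ∎

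**Remark (Computational efficiency).** Each observable above is implemented by a Bell measurement followed by a comparison of two $2n$-bit integers, using $O(n)$ gates. Storing $L$ in a trie removes repetitions within the stated time.

To recover the coefficients, we read one column of the Choi density matrix. The Choi state determines $A$ only up to a phase, whereas the sign of an observable matters. For this reason Ref. [1] also considers what we call the *Heisenberg setting*. There $A=U^\dagger RU$ for a unitary $U$ and a Pauli string $R$, and the queries are made to

$$\widetilde A=U^\dagger e^{i\pi R/6}U=\tfrac12(\sqrt3\,I+iA).$$

**Lemma 4.1 (Reading a column).** *Let $A$ be a unitary for which some set of at most $s$ strings has mass at least $1/2$, and let $0<\eta\le1/2$. In time $O(ns/\eta^2)$ and with tolerance $\Omega(\eta^2/s)$, one can compute an operator $B$ such that, for some phase $\omega$ and every $S\subseteq\mathcal P_n$ with $|S|\le s$,*

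$$\|B-\omega A\|_2^2\le1-\mu(S)+2\eta^2,\qquad\|B_S-\omega A_S\|_2^2\le2\eta^2. \tag{2}$$

*The expansion of $B$ uses at most $8s/\eta^2$ strings, all with $a_P\ne0$, and $B$ is Hermitian if $A$ is. In the Heisenberg setting the same holds with $\omega=1$.*

*Proof.* Run Algorithm 1 with $\gamma^2=\eta^2/s$. Then $\mu(S\setminus L)\le\eta^2$ whenever $|S|\le s$. By orthogonality, both bounds in (2) follow once we find $B$ in the span of $L$ with $\|B-\omega A_L\|_2\le\eta$.

From now on use tolerance $\tau=\eta^2/(8s)$. Query the mass of each string in $L$, and let $Q$ be a string with the largest answer $r$. Some string has mass at least $1/(2s)\ge\gamma^2$, and it lies in $L$. Hence $r\ge1/(4s)>\tau$, and in particular $a_Q\ne0$.

For $P\in L$, obtain an estimate $c_P$ of the entry $a_P\overline{a_Q}$. Put $B=r^{-1/2}\sum_{P\in L}c_PP$ and $\omega=\overline{a_Q}/|a_Q|$. Using $|L|\le2s/\eta^2$ and $|\sqrt u-1|\le|u-1|$, we get

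$$\|B-\omega A_L\|_2\le\tau\sqrt{\frac{2|L|}r}+\left|\frac{|a_Q|}{\sqrt r}-1\right|\le\frac{4s\tau}\eta+\frac\tau r\le\eta .$$

In the Heisenberg setting, the identity string has mass $1$ under $\widetilde A$ if $A=I$. Otherwise $A$ is traceless and this mass is $3/4$. One query tells the cases apart, and in the first we output $I$.

In the second case, run Algorithm 1 on $\widetilde A$ with threshold $\gamma/2$ and discard the identity. The list has at most $8s/\eta^2$ strings and contains every $P$ with $|a_P|\ge\gamma$. The $(P,I)$ entry for $\widetilde A$ is $i\sqrt3\,a_P/4$, so its imaginary part gives $a_P$ within $4\tau/\sqrt3$. These estimates define $B$, and $\|B-A_L\|_2\le4\tau\sqrt{|L|/3}\le\eta$. ∎

### 4.2 Functions of low degree

It remains to show that the mass is concentrated on few strings. The next lemma does this for low degree and low influence at once.

**Lemma 4.2 (Few qubits matter).** *Let $A$ be a quantum Boolean function. Let $M=3\,\mathrm{Inf}^1(A)$, or let $M=2k^2$ if $A$ has degree at most $k$. For all real $d,\delta>0$ there is a set $J$ of at most $81^dM^3/\delta^2$ qubits such that*

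$$\mu(\{P\notin\mathcal P_J:|P|\le d\})\le\delta .$$

*Proof.* If $M=0$, then $A=\pm I$ and we take $J=\emptyset$. Otherwise, introduce a variable $x_v\in[-1,1]$ for each pair $v=(i,\sigma)\in[n]\times\{X,Y,Z\}$, and define

$$\rho(x)=\bigotimes_{i=1}^n\frac12\Big(I+\frac1{\sqrt3}\sum_\sigma x_{i,\sigma}\,\sigma\Big),\qquad f(x)=\operatorname{Tr}[A\rho(x)]=\sum_P3^{-|P|/2}a_P\prod_{i:P_i\ne I}x_{i,P_i}.$$

Each $\rho(x)$ is a state, so $|f|\le1$. Since $f$ is multilinear, $\partial_vf$ is half the difference of its values at $x_v=\pm1$, and so $|\partial_vf|\le1$. Let $\lambda_v=\mathbb E|\partial_vf|$, with $x$ uniform in $\{-1,1\}^{3n}$. We first check that $\sum_v\lambda_v\le M$ for either choice of $M$.

*Influence.* For $v=(i,\sigma)$, replacing $A$ by $d_iA$ does not change $\partial_vf$. Since $\mathbb E\rho(x)=2^{-n}I$,

$$\lambda_v\le\mathbb E\big|\operatorname{Tr}[(d_iA)\rho(x)]\big|\le\mathbb E\operatorname{Tr}\big[|d_iA|\,\rho(x)\big]=\|d_iA\|_1 .$$

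*Degree.* Fix $x\in\{-1,1\}^{3n}$ and multiply the variables in a set $V$ by $t\in[-1,1]$. Markov's inequality for the resulting polynomial in $t$ gives $|\sum_{v\in V}x_v\partial_vf(x)|\le k^2$. Let $V$ index first the positive terms and then the negative ones. This gives $\sum_v|\partial_vf(x)|\le2k^2$.

Now fix $v=(i,\sigma)$, and let $h$ be the part of $g=\partial_vf$ that comes from strings of weight at most $d$. Orthogonality, Hölder's inequality, the bound $|g|\le1$ and Bonami's lemma give

$$\mathbb Eh^2=\mathbb Egh\le(\mathbb E|g|^{4/3})^{3/4}(\mathbb Eh^4)^{1/4}\le\lambda_v^{3/4}\,3^{d/2}(\mathbb Eh^2)^{1/2}.$$

Therefore

$$\mu(\{P:P_i=\sigma,\ |P|\le d\})\le3^d\,\mathbb Eh^2\le9^d\lambda_v^{3/2}. \tag{3}$$

Put $\theta=\delta^2/(81^dM^2)$, and let $J$ consist of the qubits $i$ with $\lambda_{i,\sigma}>\theta$ for some $\sigma$. Then $|J|\le M/\theta$. Summing (3) over the pairs with $i\notin J$ gives at most $9^d\sqrt\theta\,M=\delta$. ∎

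**Theorem 4.2 (Low degree).** *Let $A$ be a quantum Boolean function of degree at most $k$, where $k\geq1$. In time $n\,2^{O(k^2)}\varepsilon^{-O(k)}$ and with tolerance $2^{-O(k^2)}\varepsilon^{O(k)}$, one can compute*

1. *an operator $B$ with $D(A,B)\le\varepsilon$, using $\mathsf{QStat}_A$;*
2. *an operator $B$ with $\|A-B\|_2\le\varepsilon$, in the Heisenberg setting.*

*Proof.* Lemma 4.2 with $d=k$ and $\delta=\varepsilon^2/4$ gives $|J|\le2^{O(k)}\varepsilon^{-4}$. The strings of weight at most $k$ in $\mathcal P_J$ have mass at least $1-\varepsilon^2/4$, and their number is at most $(1+3|J|)^k\le2^{O(k^2)}\varepsilon^{-4k}$. Apply Lemma 4.1 with this last bound as $s$ and with $\eta=\varepsilon/2$. Then $\|B-\omega A\|_2^2\le3\varepsilon^2/4$. ∎

### 4.3 Functions of low total influence

We keep the parameter of Ref. [1], including its numerical constant.

**Theorem 4.3 (Low total influence).** *Let $A\ne\pm I$ be a quantum Boolean function, and let*

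$$k=2^{270\,\mathrm{Inf}^2(A)/\varepsilon^2}\,\frac{\mathrm{Inf}^1(A)^6}{\mathrm{Inf}^2(A)^5}.$$

*In time $\mathrm{poly}(n,2^k)$ and with tolerance $\Omega(4^{-k})$, one can compute*

1. *a quantum Boolean function $W$ with $D(A,W)\le\varepsilon$, using $\mathsf{QStat}_A$;*
2. *an operator $B$ with $\|A-B\|_2\le\varepsilon$, in the Heisenberg setting.*

*Proof.* Put $\delta=\varepsilon^2/10$ and $d=\mathrm{Inf}^2(A)/\delta$. Since $\mathrm{Inf}^2(A)$ is the mean weight under $\mu$, the strings of weight above $d$ have mass at most $\delta$. Lemma 4.2 thus gives a set $J$ with $\mu(\mathcal P_J)\ge1-\varepsilon^2/5$ and

$$\frac{|J|^2}{\varepsilon^2k}\le\frac{729}{10}\,d^5\,81^{2d}\,2^{-27d}\le(3d)^5\,2^{-14d}\le1,$$

where we used $81^2\le2^{13}$ and $3d\le4^d$. So $|J|\le m:=\lfloor\varepsilon\sqrt k\rfloor$.

If $m=0$, output $I$. Indeed $D(A,I)^2\le\varepsilon^2/5$, and in the Heisenberg setting $a_I\neq0$ forces $A=I$. If $m\ge1$, apply Lemma 4.1 with $s=4^m$ and $\eta=\varepsilon^2/200$. The first bound in (2) proves part 2.

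For part 1, choose a set $T$ of at most $m$ qubits that maximizes $\|B_T\|_2$. The second bound in (2), applied to $\mathcal P_T$ and $\mathcal P_J$, gives $\|A_T\|_2\ge\|A_J\|_2-3\eta$. Hence $\mu(\mathcal P_T)\ge\mu(\mathcal P_J)-6\eta$, and

$$\|B_T-\omega A\|_2^2\le2\eta^2+\varepsilon^2/5+6\eta\le\varepsilon^2/4 .$$

By (1), we may output $W=\operatorname{sgn}B_T$.

The search for $T$ need only consider qubits on which some term of $B$ of weight at most $m$ acts. This leaves at most $(1+8ms/\eta^2)^m=2^{O(m^2/\varepsilon^2)}$ sets. Since $m^2/\varepsilon^2\le k$, the total time is $\mathrm{poly}(n,2^k)$. The tolerance is $\Omega(\varepsilon^44^{-m})$, and $\varepsilon^{-4}4^m\le4^{m+1/\varepsilon^2}\le4^{k+1}$. ∎

## 5 Quantum juntas

A *quantum $k$-junta* is a unitary that acts only on some unknown set $J$ of $k$ qubits. This class needs no separate algorithm.

**Theorem 5.1 (Juntas).** *For a quantum $k$-junta $A$, one can compute a unitary $W$ with $D(A,W)\le\varepsilon$ in time $O(n4^k/\varepsilon^2)+2^{O(k)}$, using $\mathsf{QStat}_A$ with tolerance $\Omega(\varepsilon^24^{-k})$.*

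*Proof.* We have $\mu(\mathcal P_J)=1$. Lemma 4.1 with $s=4^k$ and $\eta=\varepsilon/3$ gives $\|B-\omega A\|_2\le\sqrt2\,\varepsilon/3$. Every string occurring in $B$ has $a_P\ne0$, so $B$ acts on at most $k$ qubits. Round it on those qubits and apply (1). ∎

## 6 Circuits of constant depth

The last two sections do not depend on the Goldreich–Levin theorem. As in Ref. [1], the next result bounds only the number of queries.

**Theorem 6.1 (Constant depth).** *Let $U$ be an $n$-qubit circuit of two-qubit gates with depth $\ell=O(1)$. From $\mathrm{poly}(n)$ queries to $\mathsf{QStat}_U$ with tolerance $\tau=\varepsilon^2/(4n)$, one can determine a unitary $W$ with $D(U,W)\le\varepsilon$.*

*Proof.* Let $r=\min(2^\ell+1,2n)$. Fix a $1/2$-net, in operator norm, of the unit ball of Hermitian operators on $r$ qubits. Its size is bounded in terms of $\ell$. Query every element of the net on every set of $r$ qubits of the Choi state. Output any depth-$\ell$ circuit $W$ for which all the answers are valid. One exists, namely $U$.

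Write $\rho_U,\rho_W$ for the Choi density matrices. Let $\alpha$ be the maximum of $|\operatorname{Tr}[O(\rho_W-\rho_U)]|$ over observables on $r$ qubits with $\|O\|\le1$. Approximating $O$ by the net gives $\alpha\le2\tau+\alpha/2$, so $\alpha\le4\tau$.

Let $\Pi_i$ be the projector onto the EPR state of the $i$-th pair of qubits, conjugated by $I\otimes W$. These projectors commute, each acts on at most $r$ qubits, and their product is $\rho_W$. Hence

$$D(U,W)^2=1-\operatorname{Tr}[\rho_W\rho_U]\le\sum_i\big(1-\operatorname{Tr}[\Pi_i\rho_U]\big)=\sum_i\operatorname{Tr}[\Pi_i(\rho_W-\rho_U)]\le n\alpha\le\varepsilon^2.\qquad∎$$

## 7 An exponential lower bound for phase oracles

For $f:\mathbb F_2^n\to\mathbb F_2$, let $V_f|x\rangle=(-1)^{f(x)}|x\rangle$.

**Theorem 7.1 (Quadratic phase oracles).** *Learning the unitaries $V_f$, where $f(x)=x^\top Cx$ and $C\in\mathbb F_2^{n\times n}$, to distance $D<0.05$ with probability at least $2/3$ requires $\Omega(\tau^22^n)$ queries of tolerance at least $\tau$.*

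*Proof.* Adding a constant to $f$ changes only the sign of $V_f$. We may therefore draw $f$ uniformly from all polynomials of degree at most two.

The signs $s_x=(-1)^{f(x)}$ are uniform and four-wise independent. Indeed, given distinct $x,y,z,w$, there are two affine functions equal to $1$ at $x$, one vanishing on the line $\{y,z\}$ and the other at $w$. Their product is $1$ at $x$ and $0$ at the other three points, so evaluation at four points is a surjective linear map.

For a query $O$, put $O_{xy}=\langle x,x|O|y,y\rangle$, so that $\sum_{x,y}|O_{xy}|^2\le2^n$. The exact answer is $2^{-n}\sum_{x,y}O_{xy}s_xs_y$. The products $s_xs_y$ with $x<y$ are orthonormal and have mean zero. So the variance of the exact answer is

$$4^{-n}\sum_{x<y}(2\operatorname{Re}O_{xy})^2\le2^{1-n}.$$

Let the oracle answer with the mean over $f$ whenever this is valid. Fix the random choices of a learner that makes $q$ queries, and consider the run in which every answer is the mean. Its queries and its output $W$ do not depend on $f$. By Chebyshev's inequality, the actual run differs from this one with probability at most $q\,2^{1-n}/\tau^2$.

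With $\|W\|_2=1$, we have $\mathbb E|\langle v(W)|v(V_f)\rangle|^2\le2^{-n}$. Thus $D(V_f,W)<0.05$ has probability at most $2^{1-n}$. The learner therefore succeeds with probability at most $2^{1-n}(q/\tau^2+1)$, which gives the bound. ∎
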